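# Refining Time in Timed Network Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a timed network congestion game, agents cross a network whose edges are available at given dates, and pay for the time they spend in crowded vertices. When time is discrete, the existence of a pure Nash equilibrium with constrained costs is decidable, even for *non-blind* strategies, which react to the moves of the other agents [Goeminne, Markey and Sankur, 2022]. We ask what can be said about these equilibria when the time step is refined to $1/k$.

For blind strategies, we prove that the rates $k$ admitting an equilibrium that satisfies given linear cost constraints form a computable, ultimately periodic set. For non-blind strategies, the existence of such a rate is undecidable, already for symmetric two-player games with affine weights. The price of anarchy of those games always lies between $1$ and $2$. Yet, for $0<\varepsilon<1/2$, no algorithm separates the games where it is at most $1+\varepsilon$ at every rate from those where it is at least $2-\varepsilon$ at all large rates. We obtain a similar gap for the price of stability with three players.

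## 1 Introduction

**Network congestion games** describe selfish agents who choose routes in a graph and pay more for resources that they share [13]. The *prices of anarchy and stability* compare the worst and the best Nash equilibrium with the social optimum.

**Timed network games.** Avni, Guha and Kupferman [3] attach intervals of dates to the edges and charge the players for the time spent in vertices. Their time is continuous, and their strategies are *blind*: each player commits to a timed path in advance. They show that the best and worst equilibria may have to move strictly between the constants of the network. The dates at which players may move therefore matter.

**Non-blind strategies.** Bertrand et al. [4] let the players observe each other. Goeminne, Markey and Sankur [9] bring such strategies to timed networks, using a discrete-time semantics. They decide the constrained existence of Nash equilibria, and compute the prices of anarchy and stability, in exponential space.

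A discrete semantics requires choosing a time step, and the network does not dictate this choice. One may divide each time unit into $k$ ticks and run the algorithms of [9] for $k=1,2,3,\dots$ Can we tell whether a desired equilibrium will ever appear? Can we estimate the prices of anarchy and stability for large $k$? To our knowledge, these questions have not been considered.

**Our contributions.** We show that the answer depends on whether the players observe each other. All strategies in this paper are pure.

For blind strategies, the rates at which some equilibrium satisfies given linear cost constraints form an effectively ultimately periodic set. This holds for any number of players and any weights. If blind equilibria exist at all large rates, the lower and upper limits of the blind prices of anarchy and stability can be computed to any precision.

For non-blind strategies, the existence of a suitable rate is undecidable, even with two players who have the same source and target, affine weights, and constants at most $7$ in the guards. In that class, the limiting price of anarchy cannot be computed with any fixed error below $1/2$. This is optimal, since the constant answer $3/2$ has error at most $1/2$. With three players, the limiting price of stability cannot be computed with any fixed error below $1/8$.

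The source of undecidability is that a punisher who is one tick late may stay late forever. A single tick can then change the value of a threat by an amount that does not vanish as $k$ grows.

**Related works.** Control with an unknown sampling rate is undecidable for timed automata [6], whereas the existence of a rate preserving the untimed language is decidable [1]. Those models have resettable clocks. Here there is only the global date, and no player can restrict the moves of another.

Constrained Nash equilibria are undecidable in stochastic games [14] and in energy games [5]. We borrow from these proofs the idea of enforcing an equality through two players with opposite interests. Our games have neither randomness nor energy conditions, and each fixed rate is decidable. We also use the classical encoding of counters by prime exponents [7, 11]. Our positive result relies on the theorem of Hauschildt and Jantzen on one-letter Petri net languages [10].

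## 2 Preliminaries

### 2.1 Timed network congestion games

**Timed network game.** We use the model of [9]. A *timed network* is a finite directed graph $(V,E)$ with two labellings. Each vertex $v$ has a non-decreasing weight function $\mathrm{wgt}(v)$ from positive integers to positive integers. Each edge has a *guard*, a finite union of real intervals with endpoints in $\mathbb N\cup\{+\infty\}$, and is *available* at the dates in its guard. We write $[d]$ for $[d,d]$, and call an edge *unguarded* if its guard is $[0,+\infty)$. Weights are *affine* if they have the form $x\mapsto ax+b$ with $a,b\in\mathbb N$.

A *timed network game* (TNG) $\mathcal N$ consists of a timed network and $n$ players, each with a source $\mathsf{src}_i$ and a target $\mathsf{tgt}_i$. It is *symmetric* if all players have the same source and target. As in [9], we assume that each player can reach their target by moving at integer dates, and that each vertex has an outgoing edge available at arbitrarily late dates. We exclude the trivial case where all players start at their targets.

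**Plays and costs.** The players start in their sources at date $0$. In each round, every player proposes an outgoing edge and a strictly later integer date at which it is available. Time advances to the earliest proposed date. The players who proposed that date move, and the others stay where they are.

A play thus gives Player $i$ a position $p_i(t)$ at each date $t\in\mathbb N$, after the moves made at that date. For each date $t$ before their first visit to $\mathsf{tgt}_i$, Player $i$ pays $\mathrm{wgt}(p_i(t))(x)$, where $x$ is the number of players in $p_i(t)$ at date $t$. Their cost is the sum of these payments, or $+\infty$ if they never visit the target.

**Strategies and equilibria.** A *strategy* maps each history of rounds to a proposal. It is *blind* if it follows a fixed sequence of edges and dates, whatever the others do. A profile is a *Nash equilibrium* (NE) if no player can lower their cost by changing strategy alone. A *blind NE* is an NE made of blind strategies.

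The *social welfare* SW of a profile is the sum of the costs, and the *social optimum* SO is its minimum over all profiles. The prices of anarchy and stability, PoA and PoS, are the largest and smallest values of $\mathrm{SW}/\mathrm{SO}$ over NEs. Their *blind* versions range over blind NEs.

The next lemma reflects the fact that a deviation is chosen against fixed pure strategies.

**Lemma 1.** *Assume that every vertex has an unguarded self-loop. Let $\sigma$ be a profile with positions $(p_j(t))_{j,t}$, and let $(p_i(t),v)$ be an edge available at date $t+1$. Player $i$ can deviate so as to be in $v$ at date $t+1$, without changing any position up to date $t$, nor the positions of the others at date $t+1$. At each later date, Player $i$ can choose their move knowing the positions of the others at that same date.*

**Sampling.** For $k\ge1$, the game $\mathcal N$ *at rate $k$*, written $\mathcal N^k$, is obtained by multiplying all endpoints of guards by $k$. A step of $\mathcal N^k$, called a *tick*, stands for $1/k$ time units. Accordingly, we divide all costs in $\mathcal N^k$ by $k$. This changes neither the equilibria nor the prices.

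### 2.2 Studied problems

**Problem 1 (Unknown sampling rate).** Given a TNG $\mathcal N$ and a finite system $\varphi$ of rational linear inequalities, is there a rate $k$ such that $\mathcal N^k$ has an NE whose costs satisfy $\varphi$?

**Problem 2 (Limit prices).** Given $\mathcal N$ and a rational $\delta>0$, compute the lower and upper limits of $\mathrm{PoA}(\mathcal N^k)$, or of $\mathrm{PoS}(\mathcal N^k)$, as $k\to\infty$, with additive error at most $\delta$.

**Theorem 1.** *From a two-counter machine $\mathcal M$ and a rational $0<\varepsilon<1$, one can compute symmetric TNGs $\mathcal N_2$ and $\mathcal N_3$, with two and three players respectively, with affine weights, and with guards among $[0,+\infty),[1],\dots,[7]$, such that:*

- *if $\mathcal M$ halts, then $\mathrm{PoA}(\mathcal N_2^k)\ge2-\varepsilon$ and $\mathrm{PoS}(\mathcal N_3^k)\le1+\varepsilon$ for all sufficiently large $k$;*
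- *otherwise, $\mathrm{PoA}(\mathcal N_2^k)\le1+\varepsilon$ and $\mathrm{PoS}(\mathcal N_3^k)\ge5/4-\varepsilon$ for all $k$.*

*For symmetric games with affine weights, Problem 1 is undecidable with two players. Problem 2 is unsolvable for the price of anarchy with two players and any fixed $\delta<1/2$, and for the price of stability with three players and any fixed $\delta<1/8$.*

A set of integers is *effectively ultimately periodic* if one can compute a description of it as a finite set together with finitely many arithmetic progressions.

**Theorem 2.** *For every TNG $\mathcal N$, system $\varphi$ and rational $x$, the following sets are effectively ultimately periodic:*

1. *the rates $k$ such that $\mathcal N^k$ has a blind NE whose costs satisfy $\varphi$;*
2. *the rates $k$ such that $\mathcal N^k$ has a blind NE and its blind price of anarchy (resp. stability) is at most $x$.*

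*Hence the blind version of Problem 1 is decidable. The blind version of Problem 2 is solvable for games having blind NEs at all large rates.*

*Remark 1.* With two players and affine weights, $\mathrm{PoA}\le2$. Indeed, each player can blindly follow their route in the social optimum. Since $\mathrm{wgt}(v)(2)\le2\,\mathrm{wgt}(v)(1)$, they then pay at most twice their cost in that optimum. The gap for $\mathcal N_2$ in Theorem 1 therefore cannot be widened.

## 3 Undecidability for non-blind strategies

We first encode two-counter machines as graphs whose paths must have prescribed average weights. We then make two players follow such a path together, each one watching the other.

### 3.1 Averaging graphs

**Definition 1.** An *averaging graph* is a tuple $G=(Q,\Delta,w,\theta,q_{\rm in},q_{\rm fin})$, where $(Q,\Delta)$ is a finite directed graph without self-loops or parallel edges, $w\colon\Delta\to\mathbb Z$ gives weights, and $\theta$ is a partial function from $Q$ to $\mathbb Z$ whose values are called *tests*. A *run of length $m\ge1$* is a path $q_0\cdots q_m$ from $q_{\rm in}$ to $q_{\rm fin}$ such that, whenever $s<m$ and $\theta(q_s)$ is defined,

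$$\sum_{u=s+1}^{m}w(q_{u-1},q_u)=\theta(q_s)\,(m-s).\tag{1}$$

**Lemma 2.** *From a two-counter machine $\mathcal M$, one can compute an averaging graph that has runs of all sufficiently large lengths if $\mathcal M$ halts, and no run otherwise.*

The proof stores both counters in the length of the remaining path. Two successive tests are enough to multiply this length by a rational constant.

### 3.2 Transformation into a timed network game

Fix an averaging graph $G$ and a number of players $n\in\{2,3\}$. The network has two *sides*, each containing a copy of $G$. Weights have opposite signs on the two sides. A player may leave their copy for an *escape triangle*, where they pay a constant rate. The other player may pursue them on a *chase triangle*, and congest their exit at the end.

**Vertices.** Throughout this section, $i\in\{1,2\}$ and $j=3-i$. Let $\kappa_1=1$ and $\kappa_2=-1$. Let $C$ be $2$ plus the largest absolute value of a weight or test of $G$. Set

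$$B=4C,\qquad S=8B,\qquad \Gamma=4(R+S+H_1+H_2),$$

where the positive integers $R,H_1,H_2$ are chosen in Section 3.3.

Each $q\in Q$ has a *label* $\mathsf{free}(q)$. It has a second label $\mathsf{test}(q)$ if $\theta(q)$ is defined. Put

$$\alpha_i(\mathsf{free}(q))=1,\qquad \alpha_i(\mathsf{test}(q))=C+\kappa_i\theta(q).$$

We also use a dummy edge $(\bot,q_{\rm in})$ of weight $0$. In the following table, $\lambda$ ranges over labels, $r$ ranges over $\mathbb Z/3\mathbb Z$, and $x$ is the load.

| Vertices | Weight |
|---|---|
| $\mathsf{src}$, $\mathsf{tgt}$ | $1$ |
| entries $\mathsf{in}_i$ | $Rx$ |
| run vertices $\langle p,q\rangle_i$, for $(p,q)\in\Delta\cup\{(\bot,q_{\rm in})\}$ | $C+\kappa_iw(p,q)$ |
| escape vertices $\mathsf{esc}_i(\lambda,r)$ | $\alpha_i(\lambda)$ |
| $\mathsf{hub}_i$, and chase vertices $\mathsf{ch}_i(\lambda,r)$ | $1$ |
| exits $\mathsf{fin}_i$ and $\mathsf{out}_i(\lambda,r)$ | $Bx$ |
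| $\mathsf{toll}(v)$, for each exit $v$ | $\Gamma$ |
| $\mathsf{var}_i$ | $H_ix$ |
| $\mathsf{fix}_1$ | $nH_1$ |
| $\mathsf{fix}_2$ | $2H_2$ |
| $\mathsf{byp}$, present only if $n=3$ | $(2R-H_1)/5$ |

*Side $i$* consists of the run, escape, hub and chase vertices with index $i$. Their weights are constants in $[1,2C]$, and run vertices have weight at least $2$.

We say that $\mathsf{hub}_i$ *covers* every label, and that $\langle p,q\rangle_i$ covers $\mathsf{free}(p)$ when $p\ne\bot$. There are no other covering pairs.

**Edges.** Every vertex has an unguarded self-loop. Side $i$ also has the following unguarded edges:

- from $\langle p,q\rangle_i$ to each $\langle q,q'\rangle_i$, to $\mathsf{hub}_i$, and to $\mathsf{esc}_i(\lambda,0)$ for each label $\lambda$ of $q$;
- from each vertex of side $i$ covering $\lambda$ to $\mathsf{ch}_i(\lambda,0)$;
- $\mathsf{esc}_i(\lambda,r)\to\mathsf{esc}_i(\lambda,r+1)$ and $\mathsf{ch}_i(\lambda,r)\to\mathsf{ch}_i(\lambda,r+1)$.

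The remaining edges are available at a single date.

| Guard | Edges |
|---|---|
| $[1]$ | from $\mathsf{src}$ to $\mathsf{in}_1$, $\mathsf{in}_2$ and $\mathsf{byp}$ |
| $[2]$ | $\mathsf{in}_i\to\langle\bot,q_{\rm in}\rangle_i$ |
| $[4]$ | $\langle p,q_{\rm fin}\rangle_i\to\mathsf{fin}_i$ and $\mathsf{esc}_i(\lambda,r)\to\mathsf{out}_i(\lambda,r)$ |
| $[4]$ | from $\mathsf{hub}_j$ and from each run vertex of side $j$ to $\mathsf{toll}(\mathsf{fin}_i)$ |
| $[4]$ | from each vertex of side $j$ covering $\lambda$ to $\mathsf{toll}(\mathsf{out}_i(\lambda,0))$ |
| $[4]$ | from $\mathsf{ch}_j(\lambda,r)$ to $\mathsf{toll}(\mathsf{out}_i(\lambda,r))$ and $\mathsf{toll}(\mathsf{out}_i(\lambda,r+1))$ |
| $[5]$ | $\mathsf{toll}(v)\to v$ |
| $[6]$ | $\mathsf{fin}_i\to\mathsf{fix}_i$, $\ \mathsf{out}_i(\lambda,r)\to\mathsf{var}_i$, and $\mathsf{byp}\to\mathsf{var}_1$ |
| $[7]$ | from $\mathsf{fix}_i$ and $\mathsf{var}_i$ to $\mathsf{tgt}$ |

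All players go from $\mathsf{src}$ to $\mathsf{tgt}$. We call this game $\mathcal N_n$.

**Routes and costs.** Fix a rate $k$. Let $m=2k-1$ and $t_s=2k+s$. A player who reaches the target through side $i$ spends the dates $t_0,\dots,t_m$ on that side. If they visit no toll vertex, their cost is

$$R\cdot(\text{number of players entering }\mathsf{in}_i)+(\text{payment in }\mathsf{fix}_i\text{ or }\mathsf{var}_i)+\rho,\qquad 0<\rho<S.\tag{2}$$

Indeed, $\rho$ consists of $1$ for the source, at most $B$ for the side, and at most $6B$ for the exit.

The *default route* of side $i$ moves to $\mathsf{esc}_i(\mathsf{free}(q_{\rm in}),0)$ at date $t_1$, waits there, and finishes through $\mathsf{var}_i$. By (2), it costs less than $\Gamma$ whatever the others do. Therefore:

$$\text{in every NE, all players reach the target and none visits a toll vertex.}\tag{3}$$

NEs exist at every rate. The blind strategies reaching the target form a finite congestion game on the resources $(v,t)$ with $t<7k$, which has an equilibrium [13]. Against blind opponents, non-blind deviations achieve nothing more than blind ones.

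**Equilibria and runs.** A player whose escape is not covered gains a lead on the triangle and keeps it forever. Free escapes then force the two players to move together. Test escapes impose the two inequalities that make up (1).

**Lemma 3.** *Consider an NE of $\mathcal N_n^k$ in which exactly one player enters $\mathsf{in}_1$ and exactly one enters $\mathsf{in}_2$. If some player visits $\mathsf{fin}_1$ or $\mathsf{fin}_2$, then $G$ has a run of length $2k-1$.*

Conversely, let $q_0\cdots q_m$ be a run, and set $q_{-1}=\bot$. The *loyal route* of side $i$ is in $\langle q_{s-1},q_s\rangle_i$ at each date $t_s$, and finishes through $\mathsf{fin}_i$ and $\mathsf{fix}_i$. Let $\gamma_i$ be its cost for a player who is alone in $\mathsf{in}_i$ and in $\mathsf{fin}_i$.

**Lemma 4.** *Suppose that $G$ has a run of length $2k-1$. If $n=3$, let Player 3 go blindly through $\mathsf{byp}$ and $\mathsf{var}_1$. Then Player $j$ has a strategy such that:*

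- *Player $j$ follows the loyal route of side $j$ as long as Player $i$ follows that of side $i$;*
- *every strategy of Player $i$ that enters $\mathsf{in}_i$ costs at least $\gamma_i$.*

### 3.3 Prices of anarchy and stability

**Proposition 1.** *Let $n=2$, $R=S$ and $H_1=H_2=H\ge4S/\varepsilon$. If $G$ has a run of length $2k-1$, then $\mathcal N_2^k$ has an NE with $\mathrm{SW}\ge4H$, and $\mathrm{PoA}(\mathcal N_2^k)\ge2-\varepsilon$. Otherwise, every NE has $\mathrm{SW}\le2H+4S$, and $\mathrm{PoA}(\mathcal N_2^k)\le1+\varepsilon$.*

*Proof.* Every player pays at least $H$. Sending the players along the two default routes gives $2H\le\mathrm{SO}\le2H+4S$.

Suppose that there is a run. Take the strategies of Lemma 4, with one addition: if Player $i$ enters $\mathsf{in}_j$, then Player $j$ follows the default route of side $j$. By (2), $\gamma_i<2S+2H<\Gamma$. If Player $i$ enters $\mathsf{in}_j$ and reaches the target without toll, they pay $2S$ in the entry and $2H$ in $\mathsf{fix}_j$ or $\mathsf{var}_j$. So no deviation is profitable. This NE has $\mathrm{SW}\ge4H$, whence $\mathrm{PoA}\ge2H/(H+2S)\ge2-\varepsilon$.

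Suppose that there is no run, and consider an NE. If both players entered the same $\mathsf{in}_i$, then by (3) either one would visit $\mathsf{fix}_i$ or both would visit $\mathsf{var}_i$. One of them would thus pay more than $2S+2H$. By Lemma 1 and (2), switching to the default route of the other side would cost less than that.

The players therefore use different entries. By Lemma 3 and (3), one finishes alone in $\mathsf{var}_1$ and the other alone in $\mathsf{var}_2$. Hence $\mathrm{SW}\le2H+4S$, and $\mathrm{PoA}\le1+2S/H\le1+\varepsilon$. ∎

For the price of stability, the third player faces a choice as in Pigou's example. They accept the bypass only if the first player is loyal.

**Proposition 2.** *Let $n=3$, $H_1=5S$, $H_2=1$, and let $R\ge16S/\varepsilon$ be a multiple of $5$, where $0<\varepsilon<1$. If $G$ has a run of length $2k-1$, then $\mathrm{PoS}(\mathcal N_3^k)\le1+\varepsilon$. Otherwise, $\mathrm{PoS}(\mathcal N_3^k)\ge5/4-\varepsilon$.*

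*Proof.* The route through $\mathsf{byp}$ costs $1+2R+5S(x-1)$, where $x$ is the load of $\mathsf{var}_1$. Thus every player pays at least $R$. A player who is not the sole user of an entry pays at least $1+2R$. Using the bypass and the two default routes for the upper bound, we get $4R\le\mathrm{SO}\le4R+18S$.

Suppose that there is a run, and take the strategies of Lemma 4. The costs are $\gamma_1<R+16S$, $\gamma_2<R+S+2$ and $1+2R$. All three are at most $1+2R$, while a player who changes their move at date $k$ pays at least $1+2R$. Later deviations of Players 1 and 2 are unprofitable by Lemma 4, and Player 3 has only one way to reach the target from $\mathsf{byp}$. We have an NE with $\mathrm{SW}\le4R+18S$, so $\mathrm{PoS}\le1+\varepsilon$.

Suppose that there is no run, and consider an NE. Assume that each entry has exactly one user. By Lemma 3 and (3), the user of $\mathsf{in}_1$ visits $\mathsf{var}_1$. The player on the bypass then pays $1+2R+5S$. The default route of side 2 would cost them less than $2R+S+3$, a contradiction.

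So at most one player is the sole user of an entry, and $\mathrm{SW}\ge5R$. Hence $\mathrm{PoS}\ge5R/(4R+18S)\ge5/4-\varepsilon$. ∎

*Proof of Theorem 1.* Apply Propositions 1 and 2 to the graph of Lemma 2. This gives the two stated alternatives.

For Problem 1, take $\mathcal N_2$ and the constraint $\mathrm{SW}\ge4H$. Since $2H+4S<4H$, some rate admits such an NE if, and only if, $\mathcal M$ halts, which is undecidable [11].

For Problem 2, choose $\varepsilon<1/2-\delta$ for the price of anarchy, or $\varepsilon<1/8-\delta$ for the price of stability. Comparing an approximation of either limit with $3/2$, respectively $9/8$, would decide whether $\mathcal M$ halts. ∎

*Remark 2.* The same instances show that Problem 1 stays undecidable with "infinitely many rates" or "all large rates" in place of "a rate". Since each fixed rate is decidable, no computable function of the input bounds the least suitable rate.

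*Remark 3.* The prices need not converge, or even follow a periodic pattern. Appendix B gives an averaging graph whose runs have exactly the lengths $2\cdot3^e+1$, for $e\ge0$. By Proposition 1, the resulting game has $\mathrm{PoA}\ge2-\varepsilon$ when $k-1$ is a power of $3$, and $\mathrm{PoA}\le1+\varepsilon$ at all other rates.

## 4 Ultimate periodicity for blind strategies

We now fix an arbitrary TNG $\mathcal N$. In this section, costs in $\mathcal N^k$ are *not* divided by $k$, so that they are integers.

### 4.1 Characterization of blind Nash equilibria

Let $W=\max_v\mathrm{wgt}(v)(n)$. Let $D\ge1$ be a date by which each player can reach their target in $\mathcal N$. Set $L=nDW$ and $T=kL$. In $\mathcal N^k$, each player can guarantee a cost of at most $kDW$, and each tick costs at least $1$. So in NEs and in social optima, all players reach their targets by date $T$.

Let $E(t)$ consist of the edges of $\mathcal N^k$ available at date $t$, together with all pairs $(v,v)$. A *walk* is a finite sequence $p(0),p(1),\dots$ with $(p(t),p(t+1))\in E(t+1)$. Every walk from $\mathsf{src}_i$ is a prefix of the sequence of positions of some blind strategy, because every vertex can be left at arbitrarily late dates.

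A *configuration* $c$ maps players to vertices. The *price* of vertex $v$ for Player $i$ in $c$ is

$$\pi_i(c,v)=\begin{cases}0&\text{if }v=\mathsf{tgt}_i,\\ \mathrm{wgt}(v)\bigl(1+\#\{j\ne i\mid c(j)=v\}\bigr)&\text{otherwise.}\end{cases}$$

We certify best responses by the usual shortest-path potentials. The important point is that, away from the multiples of $k$, these potentials can be chosen to vary by a bounded amount per tick. Let $\Lambda=|V|\,W$.

**Lemma 5.** *Consider a blind profile of $\mathcal N^k$ in which all players reach their targets by date $T$. Let $c_0,\dots,c_T$ be its configurations and $y_1,\dots,y_n$ its costs. It is an NE if, and only if, there are vectors $d_i^t\in\mathbb N^V$, for $1\le i\le n$ and $0\le t\le T$, such that:*

- *(a) $d_i^0(\mathsf{src}_i)=0$;*
- *(b) $d_i^{t+1}(v')\le d_i^t(v)+\pi_i(c_t,v)$ for all $t<T$ and $(v,v')\in E(t+1)$;*
- *(c) $y_i\le d_i^T(\mathsf{tgt}_i)$.*

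*The equivalence remains true if we also require:*

- *(d) $|d_i^{t+1}(v)-d_i^t(v)|\le\Lambda$ for all $v$ and all $t<T$ with $|V|\le(t\bmod k)\le k-2$.*

### 4.2 Transformation into a vector addition system

A *vector addition system with states* (VASS) is a finite automaton with counters over $\mathbb N$. Each transition adds a fixed integer vector to the counters, and is enabled only if they remain non-negative.

Call $X\subseteq\mathbb N^h$ *definable* if there is a VASS, with states $q_0,q_f$ and $h$ distinguished output counters, such that

$$X=\{\mathbf x\mid (q_0,\mathbf 0)\to^*(q_f,(\mathbf x,\mathbf 0))\}.$$

Presburger sets are effectively semilinear [8], and hence definable. Definable sets are effectively closed under the following operations, by standard constructions:

- *Union:* choose one of two systems.
- *Product:* run two systems in sequence on disjoint counters.
- *Projection:* empty the unwanted counters in a fresh final state.
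- *Intersection:* run both systems, then repeatedly decrement two corresponding outputs while incrementing a fresh output.

So any formula built from definable sets with $\wedge$, $\vee$ and $\exists$ describes a definable set.

We use the following theorem of Hauschildt and Jantzen [10]; see also [2, Main Theorem A and Section 3.3]. *If the transitions of a VASS are labelled by a single letter or by the empty word, then the language of its runs from $(q_0,\mathbf 0)$ to $(q_f,\mathbf 0)$ is effectively regular.* By emptying the output counter while reading one letter per decrement, we get:

$$\text{every definable subset of }\mathbb N\text{ is effectively ultimately periodic.}\tag{4}$$

**Steps.** A *control state* is a pair $g=(c,I)$, where $c$ is a configuration and $I$ records the players who have visited their targets. A *register vector* is a tuple $\mathbf x=(d_i,y_i)_{1\le i\le n}$ with $d_i\in\mathbb N^V$ and $y_i\in\mathbb N$. For a reflexive relation $F$ on $V$, an *$F$-step* leads from $(c,I,\mathbf x)$ to $(c',I',\mathbf x')$ if:

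- $(c(i),c'(i))\in F$ for all $i$, and $I'=I\cup\{i\mid c'(i)=\mathsf{tgt}_i\}$;
- $y_i'=y_i+\pi_i(c,c(i))$ for $i\notin I$, and $y_i'=y_i$ for $i\in I$;
- $d_i'(v')\le d_i(v)+\pi_i(c,v)$ for all $i$ and all $(v,v')\in F$.

For fixed control states, this is a Presburger relation. The step is *small* if no entry of any $d_i$ changes by more than $\Lambda$.

**Lemma 6.** *Fix $F$, $g$ and $g'$. The triples $(\mathbf x,\mathbf x',\ell)$ such that $\ell\ge1$ small $F$-steps lead from $(g,\mathbf x)$ to $(g',\mathbf x')$ form an effectively definable set.*

### 4.3 Constrained equilibria and prices of anarchy and stability

*Proof of Theorem 2.* Let $Z$ be the set of pairs $(k,\mathbf y)$ such that $\mathcal N^k$ has a blind NE with costs $\mathbf y$. We first show that $Z$ is definable.

Assume $k\ge|V|+2$. For $0\le u<L$, the relation $E(t)$ has the same value $F_u$ for all $uk<t<(u+1)k$. Let $F_u'=E((u+1)k)$. Neither $F_u$ nor $F_u'$ depends on $k$. By Lemma 5, $(k,\mathbf y)\in Z$ if, and only if, there is a sequence of $L$ blocks of steps satisfying the following conditions.

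- Block $u$ consists of $|V|$ $F_u$-steps, then $k-|V|-1$ small $F_u$-steps, then one $F_u'$-step.
- Initially, the players are in their sources, $I=\{i\mid\mathsf{src}_i=\mathsf{tgt}_i\}$, and $y_i=d_i(\mathsf{src}_i)=0$ for all $i$.
- Finally, $I$ contains all players, the cost registers equal $\mathbf y$, and $y_i\le d_i(\mathsf{tgt}_i)$ for all $i$.

This is a composition of $L(|V|+2)$ relations, a number independent of $k$. Each is Presburger or is definable by Lemma 6. We quantify existentially over the intermediate register vectors, and take a finite disjunction over the intermediate control states. For each of the finitely many $k<|V|+2$, we compose $kL$ unrestricted steps instead. Hence $Z$ is definable.

The first set of the theorem is $\{k\mid\exists\mathbf y.\ (k,\mathbf y)\in Z\wedge\varphi(\mathbf y/k)\}$. Multiplying by $k$ makes the last condition linear, so (4) applies.

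Next, the social optimum $\mathrm{opt}(k)$ of $\mathcal N^k$ is a Presburger function of $k$. To see this, drop the registers $d_i$. Steps become edges of a finite graph on control states, each adding a constant to the total cost. By Parikh's theorem [12], the pairs (length, total cost) of the paths between two given states form an effectively semilinear set. Composing blocks as above shows that the pairs $(k,Y)$, where $Y$ is the total cost of a profile finishing by date $T$, form a Presburger set. Minimizing $Y$ stays within Presburger arithmetic.

By (4), the rates admitting a blind NE with $\sum_iy_i\le x\cdot\mathrm{opt}(k)$ form an effectively ultimately periodic set. This settles the price of stability. The same holds with $>$ in place of $\le$. Removing this last set from the set of rates admitting a blind NE settles the price of anarchy.

Finally, both prices lie in $[1,W]$, by the argument of Remark 1. We can decide whether a price is at most $x$ for all large $k$. If so, its upper limit is at most $x$, and otherwise it is at least $x$. Bisection then approximates the upper limit. The lower limit is obtained in the same way, using "for infinitely many $k$". ∎

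*Remark 4.* This algorithm relies on VASS reachability, and we do not determine the exact complexity of the blind problems. We also leave open whether the limiting non-blind price of stability can be approximated with two players.

## A Proofs of Section 2

**Proof of Lemma 1.** Player $i$ follows $\sigma_i$ until the round that starts at a date at most $t$ and ends at a date at least $t+1$. In that round, they propose to move to $v$ at date $t+1$. The other proposals are unchanged, and all have dates at least $t+1$. So Player $i$ does move, and the others are at date $t+1$ where they would have been under $\sigma$.

From then on, Player $i$ always proposes the next date, using a self-loop to wait. The other proposals in each round are functions of the history. They determine the next positions of the other players, whichever edge Player $i$ chooses. The choice of that edge may therefore depend on those positions. ∎

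## B Proofs of Section 3

**Proof of Lemma 2.** The machine $\mathcal M$ is deterministic and starts with counters $c_1=c_2=0$. Its instructions are increments, instructions of the form "if the counter is zero then jump, else decrement it and jump", and a halting instruction.

We describe the graph with all edges reversed. Paths thus start in $q_{\rm fin}$. A state with test $\theta$, reached after $\ell$ edges, requires the total weight so far to be $\theta\ell$. We allow self-loops for now.

*Multiplication modules.* For $u\ge2$, the module $\mu_u$ connects two states $p$ and $p'$, both with test $0$. It has three fresh states $z_1,z_2,z_3$. Only $z_2$ has a test, equal to $1$. Its edges are:

- $p\to z_1$, $z_1\to z_1$, $z_1\to z_2$ and $p\to z_2$, of weight $u$;
- $z_2\to z_3$, $z_3\to z_3$, $z_3\to p'$ and $z_2\to p'$, of weight $-1$.

A path reaching $p$ with length $\ell\ge1$ has total weight $0$. It may take any number $a\ge1$ of edges to reach $z_2$, and then any number $b\ge1$ to reach $p'$. The tests require $ua=\ell+a$ and $b=ua$. So the module can be crossed if, and only if, $u-1$ divides $\ell$. The new length is then $2u\ell/(u-1)$. We use five modules:

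| Module | $\mu_2$ | $\mu_3$ | $\mu_4$ | $\mu_7$ | $\mu_8$ |
|---|---|---|---|---|---|
| $\ell$ must be a multiple of | $1$ | $2$ | $3$ | $6$ | $7$ |
| New length | $4\ell$ | $3\ell$ | $8\ell/3$ | $7\ell/3$ | $16\ell/7$ |

*Instructions.* Each instruction has a state with test $0$. We maintain the invariant that, at these states and until the machine halts, the length is $2^e3^{c_1}7^{c_2}$ for some $e\ge1$.

- Two consecutive edges of weight $0$ lead from $q_{\rm fin}$ to the first instruction.
- An increment of $c_1$ is $\mu_3$. An increment of $c_2$ is $\mu_3$ followed by $\mu_7$.
- A conditional decrement has two branches. The decrement branch is $\mu_4$ for $c_1$ and $\mu_8$ for $c_2$. It can be crossed exactly when the counter is positive. The zero branch is $\mu_2$.
- The halting state has a self-loop of weight $0$.

Now take the product with a counter storing the length modulo $21$, and let $q_{\rm fin}$ denote its copy with residue $0$. This removes all self-loops. Delete the edges entering a zero branch for $c_1$ from instruction states whose residue is divisible by $3$. Do the same for $c_2$ and $7$. A zero branch can then be crossed exactly when its counter is zero. Finally, add a state $q_{\rm in}$ without test, reached by an edge of weight $0$ from each copy of the halting state.

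Paths satisfying the tests follow the unique computation of $\mathcal M$, and each step of that computation can be followed. If $\mathcal M$ does not halt, no such path reaches $q_{\rm in}$. Otherwise, the halting state is reached with some length $\ell_0$, and its loop gives runs of all lengths greater than $\ell_0$. ∎

**The graph of Remark 3.** In the same reversed description, take two consecutive edges of weight $0$ from $q_{\rm fin}$ to a state $p$, a module $\mu_3$ from $p$ to itself, and an edge from $p$ to $q_{\rm in}$. Remove self-loops by a product with the parity of the length. The lengths of the runs are exactly $2\cdot3^e+1$, for $e\ge0$.

**Proof of Lemma 3.** Call Player $i$ the player who enters $\mathsf{in}_i$. By (3), a third player, if any, enters $\mathsf{byp}$. Also by (3), nobody visits a hub or a chase vertex, since all routes from there to the target contain a toll.

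Call Player $i$ *loyal* if they visit $\mathsf{fin}_i$. By hypothesis and (3), at least one player is loyal. Escape vertices do not lead back to run vertices, so a loyal Player $i$ is in a run vertex at each date $t_s$. We denote it by $\langle p_s^i,q_s^i\rangle_i$.

*Claim. Let Player $i$ be loyal, let $s<m$, and let $\lambda$ be a label of $q_s^i$. If the position of Player $j$ at date $t_{s+1}$ does not cover $\lambda$, then*

$$\sum_{u=s+1}^m\bigl(C+\kappa_iw(p_u^i,q_u^i)\bigr)\le\alpha_i(\lambda)\,(m-s).\tag{5}$$

Consider the following deviation, which is possible by Lemma 1. Player $i$ visits $\mathsf{esc}_i(\lambda,0)$, $\mathsf{esc}_i(\lambda,1)$ and $\mathsf{esc}_i(\lambda,2)$ at dates $t_{s+1}$, $t_{s+2}$ and $t_{s+3}$, as far as these dates are at most $t_m$. Afterwards, up to date $t_m$, they advance on their triangle exactly when Player $j$ advances from one vertex of the triangle $\mathsf{ch}_j(\lambda,\cdot)$ to the next. From their last position $\mathsf{esc}_i(\lambda,r)$, they finish through $\mathsf{out}_i(\lambda,r)$ and $\mathsf{var}_i$.

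At date $t_{s+1}$, Player $j$ is neither in a chase vertex nor in a vertex covering $\lambda$. So they cannot enter the triangle $\mathsf{ch}_j(\lambda,\cdot)$ before date $t_{s+3}$. If they enter it by date $t_m$, they do so at index $0$ while Player $i$ is at index $2$, and they cannot leave it before date $4k$. At date $t_m$, there are thus three cases.

- If $s+1=m$, then Player $j$ is neither in a chase vertex nor in a vertex covering $\lambda$.
- If $s+1<m$ and Player $j$ is not on that triangle, then $r\ne0$.
- If Player $j$ is on that triangle, then they are at index $r-2$. This gives access only to the tolls of indices $r-2$ and $r-1$.

In no case does Player $j$ have an edge to $\mathsf{toll}(\mathsf{out}_i(\lambda,r))$. The third player cannot reach any exit. So Player $i$ is alone in their exit and pays $2B$ there, which is no more than in $\mathsf{fin}_i$.

The load of $\mathsf{var}_1$ is at most $n$. The load of $\mathsf{var}_2$ is at most $2$, since it is unreachable from $\mathsf{byp}$. So Player $i$ pays no more in $\mathsf{var}_i$ than in $\mathsf{fix}_i$. Their payments for the dates up to $t_s$ are unchanged. As the deviation is not profitable, (5) follows. This proves the claim.

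*Both players are loyal.* Let Player $i$ be loyal and let $s<m$. For $\lambda=\mathsf{free}(q_s^i)$, inequality (5) is false, since run vertices have weight at least $2$. So at date $t_{s+1}$, Player $j$ is in a run vertex covering $\mathsf{free}(q_s^i)$. In particular, Player $j$ is in a run vertex at date $t_m$, and is loyal by (3). Applying this argument to both players gives

$$p_{s+1}^2=q_s^1\quad\text{and}\quad p_{s+1}^1=q_s^2\qquad\text{for all }s<m.\tag{6}$$

*They follow the same path.* We prove $q_s^1=q_s^2$ by induction. Both equal $q_{\rm in}$ for $s=0$, and both equal $q_{\rm fin}$ for $s=m$.

Let $0<s<m$, and let $q=q_{s-1}^1=q_{s-1}^2$. By (6), $p_s^1=p_s^2=q$. Since $G$ has no self-loop, $p_{s+1}^2=q_s^1\ne q=p_s^2$. So Player 2 changes run vertex at date $t_{s+1}$. By the definition of the edges, $p_{s+1}^2=q_s^2$. Hence $q_s^1=q_s^2$.

Write $q_s$ for the common value. By (6), $q_0\cdots q_m$ is a path of $G$ from $q_{\rm in}$ to $q_{\rm fin}$.

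*The path is a run.* Let $s<m$ be such that $\theta(q_s)$ is defined. No run vertex covers $\mathsf{test}(q_s)$, so the claim applies to both players. It gives

$$\kappa_i\sum_{u=s+1}^mw(q_{u-1},q_u)\le\kappa_i\,\theta(q_s)\,(m-s)\qquad\text{for }i=1,2.$$

Since $\kappa_2=-\kappa_1$, this is (1). ∎

**Proof of Lemma 4.** Player $j$ always proposes the next date, and thus observes the positions at every tick. Let $h_i$ be the constant weight of $\mathsf{fix}_i$. The time spent on a side costs at most $B$, so

$$\gamma_i\le1+R+3B+h_i<\Gamma.\tag{7}$$

We therefore only need to consider plays where Player $i$ reaches the target without toll. In such plays, Player $i$ is in a run or escape vertex at all dates $t_0,\dots,t_m$. Their position at date $t_m$ determines the rest of their route.

Note also that if Players $i$ and $j$ both visit $\mathsf{var}_i$, then Player $i$ pays exactly $h_i$ there. Indeed, the load is then $n$ for $i=1$, and $2$ for $i=2$.

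If Player $i$ follows the loyal route up to date $t_m$, they complete it and pay $\gamma_i$. Otherwise, let $t_{s+1}$ be the first date at which their position differs from it, with $0\le s<m$. At this date, Player $j$ is in $\langle q_s,q_{s+1}\rangle_j$, which covers $\mathsf{free}(q_s)$.

*Case 1: Player $i$ is in $\mathsf{esc}_i(\mathsf{test}(q_s),0)$.* They remain on this triangle until date $t_m$. By (1), they pay the same amount on side $i$ as along the loyal route. They then pay at least $2B$ in their exit, and go to $\mathsf{var}_i$.

Player $j$ waits, moves to $\mathsf{toll}(\mathsf{out}_i(\mathsf{free}(q_s),0))$ at date $4k$, and continues to $\mathsf{var}_i$. Player $i$ pays $h_i$ there, so their total cost is at least $\gamma_i$.

*Case 2: Player $i$ is in a run vertex or in $\mathsf{esc}_i(\mathsf{free}(q_s),0)$.* Player $j$ plays according to the following table.

| | Position of Player $i$ | Position of Player $j$ | Next position of Player $j$ |
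|---|---|---|---|
| (i) | a run vertex | a run vertex or $\mathsf{hub}_j$ | $\mathsf{hub}_j$ |
| (ii) | $\mathsf{esc}_i(\lambda,0)$ | a vertex covering $\lambda$ | $\mathsf{ch}_j(\lambda,0)$ |
| (iii) | $\mathsf{esc}_i(\lambda,r)$ | $\mathsf{ch}_j(\lambda,r)$ or $\mathsf{ch}_j(\lambda,r-1)$ | $\mathsf{ch}_j(\lambda,r)$ |

At date $t_{s+1}$, situation (i) or (ii) holds. Whatever Player $i$ does, (i) leads to (i) or (ii), while (ii) and (iii) lead to (iii). So one of the three holds at date $t_m$.

In each situation, Player $j$ has an edge to $\mathsf{toll}(v)$, where $v$ is the exit that Player $i$ must take. Player $j$ takes it, joins Player $i$ in $v$ at date $5k$, and accompanies them to $\mathsf{fix}_i$ or $\mathsf{var}_i$. Player $i$ thus pays $B+2B$ in $v$, and $h_i$ afterwards. Their cost is at least $1+R+3B+h_i$, which is at least $\gamma_i$ by (7). ∎

## C Proofs of Section 4

**Proof of Lemma 5.** The other players are blind, so their positions do not depend on what Player $i$ does. Define the price of a walk $p(0),\dots,p(t)$ as $\sum_{u<t}\pi_i(c_u,p(u))$.

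Prices are non-negative, and waiting in $\mathsf{tgt}_i$ has price $0$. So the least price of a walk from $\mathsf{src}_i$ at date $0$ to $\mathsf{tgt}_i$ at date $T$ equals the least cost of a response reaching the target by date $T$. This is at most $kDW\le T$, whereas any other response costs more than $T$. The profile is therefore an NE if, and only if, for each $i$, all these walks have price at least $y_i$.

If (a)–(c) hold, summing (b) along such a walk shows that its price is at least $d_i^T(\mathsf{tgt}_i)\ge y_i$.

Conversely, suppose that the profile is an NE. Set $d_i^0(\mathsf{src}_i)=0$, and $d_i^0(v)=T$ for all other $v$. Let $d_i^t(v)$ be the minimum of $d_i^0(p(0))$ plus the price of $p$, over all walks $p$ ending in $v$ at date $t$. Conditions (a) and (b) hold by definition. For (c), walks starting in $\mathsf{src}_i$ contribute at least $y_i$, and all others contribute at least $T\ge y_i$.

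It remains to prove (d). Waiting in $v$ gives $d_i^{t+1}(v)\le d_i^t(v)+W$.

For the other direction, take a walk realizing $d_i^{t+1}(v)$. Two of its positions at the $|V|+1$ dates $t+1-|V|,\dots,t+1$ coincide. Remove the part between them, take the remaining moves correspondingly earlier, and wait in $v$ until date $t$ if necessary.

The result is a walk. Indeed, the dates $t+2-|V|,\dots,t+1$ lie strictly between two consecutive multiples of $k$, so the same edges are available at all of them. The new walk ends in $v$ at date $t$. It agrees with the old one up to date $t+1-|V|$, and has $|V|-1$ further steps, each of price at most $W$. Hence $d_i^t(v)\le d_i^{t+1}(v)+\Lambda$. ∎

**Proof of Lemma 6.** The VASS stores the control state in its finite state. Its output counters hold a frozen copy of the initial register vector, the current register vector, and the number of steps performed. For each $i$ and each $(v,v')\in F$, it also has a *gap counter* with value

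$$d_i(v)-d_i(v')+K,\qquad\text{where }K=3\Lambda+W.$$

From a given control state, a small step is specified by the next control state and by the integer vectors $\eta_i=d_i'-d_i\in[-\Lambda,\Lambda]^V$. There are finitely many choices, and each adds a constant vector to the counters.

The condition $d_i'(v')\le d_i(v)+\pi_i(c,v)$ says that, before the step, the corresponding gap counter is at least

$$K+\eta_i(v')-\pi_i(c,v).$$

The VASS checks this by subtracting that constant and adding it back.

This threshold is at least $2\Lambda$, and the step changes the gap counter by $\eta_i(v)-\eta_i(v')\ge-2\Lambda$. So all gap values are non-negative both before and after any small step. Storing them in counters over $\mathbb N$ therefore excludes no non-empty sequence of small steps.

The VASS begins by generating an arbitrary non-negative valuation in which the two register vectors are equal, the gap counters have their intended values, and the step count is $0$. These valuations form a semilinear set. It then simulates at least one small step, starting from $g$. When in control state $g'$, it may move to a final state, where it empties the gap counters. Its outputs are exactly the required triples. ∎
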